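\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{algorithm}[definition]{Algorithm}
\newcommand{\bproof}{\noindent{\bf Proof.}\ }
\newcommand{\eproof}{\hspace*{\fill}$\blacksquare$}

\begin{document}

\title{The Optimal Growth Rate of Optical FIFO Multiplexers, Linear Compressors, and Linear Decompressors With a Limited Number of Recirculations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optical queue made of Switches and fiber Delay Lines (SDL) stores a packet by sending it through fibers, and signal degradation limits the number of passes that a packet can survive. For linear compressors, linear decompressors, and 2-to-1 FIFO multiplexers with $M$ fibers and at most $k$ passes (recirculations) per packet, Cheng \emph{et al.} and Huang and Cheng found the best fiber delays for one fixed self-routing rule. This leaves open how large these queues can be when the routing may be chosen as well.

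We determine the optimal exponential growth rate over all SDL constructions. If $N\geq 2$ is fixed, $M\to\infty$, and $k/M\to\alpha>0$, then the largest buffer of an $N$-to-1 FIFO multiplexer is $2^{(C_N(\alpha)+o(1))M}$, where
\[
C_N(\alpha)=\min\Big\{(1+\alpha)\log_2(1+\alpha)-\alpha\log_2\alpha,\ \frac{\log_2N}{N-1}\Big\}.
\]
The same formula with $N=2$ gives the largest maximum delay of a linear compressor or decompressor. For $N=2$ and $\alpha<1/2$, this is exponentially larger than the optimum under the self-routing rule, and $\alpha=0.2938\ldots$ is the threshold from which the limit on recirculations costs nothing in the exponent. The constructions use one crossbar switch with a centralized causal controller, and they are exact for every admissible arrival pattern. The results are asymptotic in $M$.
\end{abstract}

\section{Introduction}

Optical packets cannot be held at rest, so an optical buffer has to keep them moving. In the SDL approach, switches send each packet through a sequence of fibers whose delays add up to the time that the packet has to wait. Every pass adds loss and noise. A design is therefore limited both by the number $M$ of fibers and by the number $k$ of recirculations allowed for one packet, and the basic question is how large a queue can be built from given $M$ and $k$.

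Without the limit $k$, queues of size exponential in $M$ are well known. Chang, Lee, and Tu \cite{CLT} used base-$N$ expansions to build an $N$-to-1 FIFO multiplexer (with delayed loss) of buffer $N^{M/(N-1)}-1$. Chou \emph{et al.} \cite{CCLC} and Chang \emph{et al.} \cite{CCCL} treated general fiber delays for 2-to-1 FIFO multiplexers and for linear compressors and decompressors, respectively. Their routing rule, the $\mathcal C$-transform, expands the delay of a packet greedily and uses each fiber at most once.

The work closest to ours is the two-part paper \cite{PartI}, \cite{PartII}, which imposes the limit $k$ and optimizes the fiber delays under that rule. Cheng \emph{et al.} \cite{PartI} reduced the problem to a family of greedy constructions. Huang and Cheng \cite{PartII} showed that at most two members of the family are optimal and found them by means of Euclid's algorithm. The resulting size is less than $(M/k+2)^k$. On the other side, $k$ passes through $M$ fibers produce at most $\binom{M+k}{k}$ different delays. This is the counting bound of the postage stamp problem (see \cite{AB}, \cite{CDGGM}). When $k$ is proportional to $M$, the two sides are exponentially far apart. Good postage stamp bases would not by themselves close the gap, since the counting bound ignores conflicts. In our setting a constant fraction of all fiber slots is occupied, and no two packets may ever enter a fiber together.

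Our contribution is to determine the growth rate over all fiber delays and all routing rules. We show that there are only two obstructions. One is the counting bound. The other is a storage bound that does not involve $k$. Conflicts cause no further loss in the exponent. The result covers the three types of queues in \cite{PartI}, \cite{PartII}, and also $N$-to-1 FIFO multiplexers for every fixed $N$. Unlike the cascades used for compressors in \cite{CCCL}, all our constructions use a full crossbar switch, and they are not self-routing.

The main idea is to write a delay in a large base and to realize each digit by a random additive code in which fibers may be used repeatedly. A fixed schedule reserves conflict-free paths for all codewords. To keep any digit from being requested too often, we first subtract from the delay a number whose digits are all equal and which depends on the departure slot. The leading digits cannot be treated in this way, because they must use the fibers almost as a base-$N$ expansion does. We therefore choose the code as a very small perturbation of the base-$N$ delays, and we show that the conflicts caused by the perturbation fit into a small amount of spare capacity. Several of the tools are classical: the second moment method for random sums \cite{ER}, covering by a few translates \cite{Lorentz}, and spreading traffic by offsets in the spirit of \cite{Valiant}. Storage arguments related to ours were used for priority queues in \cite{SA}.

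We state the result in Section~\ref{s:result}, prove it in Section~\ref{s:proof}, and conclude in Section~\ref{s:conclusion}. The proofs of the lemmas are in the appendices.

\section{The Optimal Growth Rate}\label{s:result}

Time is slotted, and $\log$ denotes the logarithm to base 2.

\begin{definition}\textbf{(SDL constructions)}
An \emph{$(M,k)$-construction} consists of $M$ fibers with positive integer delays, a bufferless crossbar switch that connects the input links and the fiber outputs to the output links and the fiber inputs, and a causal controller. At most one packet may enter a given fiber in a given slot. Every packet makes at most $k$ passes through fibers, counted with multiplicity.
\end{definition}

Several switches can be merged into one, so this definition includes cascades and all other networks of switches and $M$ fibers.

\begin{definition}\textbf{(Regular traffic)}
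A sequence of packets with arrival slots $a_m$ and departure slots $e_m\geq a_m$ is \emph{$N$-regular} if $a_m$ is nondecreasing, at most $N$ packets arrive in one slot, and $e_m=e_{m-1}+1$ whenever $a_m\leq e_{m-1}$. The \emph{delay} of packet $m$ is $e_m-a_m$.
\end{definition}

In regular traffic the departure slots are strictly increasing. If the intervals $[a,e]$ and $[a',e']$ of two packets intersect, then these packets and all packets between them depart in consecutive slots. Hence
\begin{equation}\label{e:slots}
|e-e'|<N(|a-a'|+1).
\end{equation}

\begin{definition}\textbf{(The queues \cite{CLT}, \cite{CCCL})}
An \emph{$N$-to-1 FIFO multiplexer with buffer $B$} has $N$ input links. It sends out the oldest packet in every slot in which it has one, and it discards an arriving packet exactly when its delay would exceed $B$. A \emph{linear compressor with maximum delay $B$} realizes every 1-regular traffic with delays at most $B$. A \emph{linear decompressor with maximum delay $B$} realizes the time reversals of such traffic. For the last two queues, the departure slot of a packet is announced when it arrives.
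\end{definition}

The packets admitted by an $N$-to-1 FIFO multiplexer form $N$-regular traffic, and their departure slots are also known on arrival. Let $B_N(M,k)$ be the largest buffer of such a multiplexer among all $(M,k)$-constructions. Let $B_{\rm c}(M,k)$ and $B_{\rm d}(M,k)$ be the largest maximum delays of a linear compressor and a linear decompressor. Put
\[
g(\alpha)=(1+\alpha)\log(1+\alpha)-\alpha\log\alpha,
\qquad
C_N(\alpha)=\min\Big\{g(\alpha),\frac{\log N}{N-1}\Big\}.
\]
The increasing function $g(\alpha)$ is the entropy of the geometric distribution on $\{0,1,\ldots\}$ with mean $\alpha$.

\begin{theorem}\label{t:main}
Let $N\geq2$ and $\alpha>0$ be fixed. Suppose that $M\to\infty$ and $k/M\to\alpha$.

(i) We have $\frac1M\log B_N(M,k)\to C_N(\alpha)$.

(ii) We have $\frac1M\log B_{\rm c}(M,k)\to C_2(\alpha)$ and $\frac1M\log B_{\rm d}(M,k)\to C_2(\alpha)$.
\end{theorem}

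We first compare this with the constructions of \cite{PartI}, \cite{PartII}.

\begin{corollary}\label{c:greedy}
Suppose that $k/M\to\alpha\in(0,1/2)$. There is a constant $c>0$ such that, for large $M$, each of $B_2(M,k)$, $B_{\rm c}(M,k)$, and $B_{\rm d}(M,k)$ is at least $2^{cM}$ times the size of the optimal greedy construction.
\end{corollary}

\bproof
A greedy construction is given by positive integers $n_1,\ldots,n_k$ with sum $M$. By the recursion of \cite{PartI}, restated in \cite[Section~III]{PartII}, its size is $X_k-1$, where
\begin{equation}\label{e:greedy}
X_0=1,\qquad X_1=n_1+1,\qquad X_{i+1}=(n_{i+1}+2)X_i-2X_{i-1}.
\end{equation}
Thus $X_k\leq\prod_i(n_i+2)\leq(M/k+2)^k$. For $\alpha<1/2$ we have $\alpha\log(2+1/\alpha)<1$ and $\alpha\log(2+1/\alpha)<\alpha\log({\rm e}/\alpha)\leq g(\alpha)$. Now apply Theorem~\ref{t:main}.
\eproof

\begin{example}
Let $N=2$ and $M=mk$ with a fixed integer $m\geq2$. By \cite{PartII}, an optimal greedy construction has $n_i=m$ for $1<i<k$. By \eqref{e:greedy}, its size grows with each recirculation by a factor that tends to the larger root of $x^2-(m+2)x+2$. The true factor is $2^{mC_2(1/m)}=\min\{2^m,(m+1)^{m+1}/m^m\}$. Some values are
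\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
fibers per recirculation $m$ & 2 & 3 & 4 & 10\\ \hline
optimal greedy construction & 3.41 & 4.56 & 5.65 & 11.83\\ \hline
optimum over all constructions & 4 & 8 & 12.21 & 28.53\\ \hline
\end{tabular}
\end{center}
The ratio of the two factors tends to ${\rm e}$ as $m\to\infty$.
\end{example}

\begin{example}
Define $\alpha_N$ by $g(\alpha_N)=(\log N)/(N-1)$. The unconstrained growth rate is attained if and only if $\alpha\geq\alpha_N$. We have $\alpha_2\approx0.2938$, $\alpha_3\approx0.205$, and $\alpha_4\approx0.158$, whereas base-$N$ routing needs $\alpha=1$, $1/2$, and $1/3$. The least number of fibers for a 4-to-1 multiplexer with buffer $B$, asked for in \cite[Remark~1]{Tang}, is $(\frac32+o(1))\log B$ to leading order (Lemma~\ref{l:upper} gives the converse for every $k$).
\end{example}

The theorem also has a form that holds for all $k$.

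\begin{corollary}
Let $N\geq 2$ be fixed, let $M\to\infty$, and let $k=k(M)\geq1$ be arbitrary. Then
\[
\log B_N(M,k)=(1+o(1))\min\Big\{\log\binom{M+k}{k},\ \frac{M\log N}{N-1}\Big\}.
\]
The same holds for $B_{\rm c}$ and $B_{\rm d}$ with $N=2$.
\end{corollary}

\bproof
The upper bound is Lemma~\ref{l:upper} below. For the lower bound, pass to a subsequence on which $k/M\to\alpha\in[0,\infty]$. If $\alpha>0$, use Theorem~\ref{t:main} and monotonicity in $k$. If $\alpha=0$, use the base $R=\lfloor M/k\rfloor+1\geq N$ as in \cite{CLT}. That is, take the delays $iR^j$ for $1\leq i<R$ and $0\leq j<k$, and route the lowest digit first. If two packets enter the fiber $iR^j$ together, their departure slots are congruent modulo $R^{j+1}$, and by \eqref{e:slots} they differ by less than $NR^j$. This is impossible. The rule and its mirror image give size $R^k-1$, and $k\log R=(1+o(1))\log\binom{M+k}{k}$.
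\eproof

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

The converse is contained in the following lemma.

\begin{lemma}\label{l:upper}
Each of $B_N(M,k)$, $B_{\rm c}(M,k)$, and $B_{\rm d}(M,k)$ is less than $\binom{M+k}{k}$. Moreover, $B_N(M,k)<(N-1)N^{(M+1)/(N-1)}$, and $B_{\rm c}(M,k),B_{\rm d}(M,k)<2^M$.
\end{lemma}

In the rest of this section we build a system that realizes every $N$-regular traffic up to a large delay. Fix numbers
\[
0<\rho\leq\frac{\log N}{N-1},\qquad 0<\alpha_0\leq\frac1{N+1},
\]
and a probability distribution $p$ on $\{0,1,\ldots\}$ with finite support, rational values, mean less than $\alpha_0$, and entropy greater than $\rho$. For an integer $n$, put
\begin{gather*}
s=\lceil n(\log N)/\rho\rceil,\quad h=\lceil n^{9/10}\rceil,\quad J=\lceil\log n\rceil,\quad H=n^2,\\
\delta=N^{-3h},\quad Q=\lfloor (N/(1+2\delta))^n\rfloor,\quad \beta=Q^{1/n},\\
\Gamma=\lceil n^{1/3}\rceil,\quad \Gamma_0=\Big\lfloor\frac{\Gamma}{2(N+1)J}\Big\rfloor,\quad \Gamma_1=\Big\lceil\frac{3n(J+3)}{h}\Big\rceil,\quad \Lambda=N^\Gamma.
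\end{gather*}
We always assume that $n$ is sufficiently large. Then $s\geq(N-1)n$ and
\begin{equation}\label{e:params}
(1-3\delta)N\leq\beta\leq\frac{N}{1+2\delta},\quad (N/\beta)^{(J+3)n}\leq2,\quad \Lambda^{2\Gamma}\leq Q,\quad 8(N+1)\Gamma_1\leq\Gamma_0.
\end{equation}
In the lemmas and the construction, $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$. The system handles delays with about $L$ digits in base $Q$, and $L$ tends to infinity after $n$ has been fixed. A quantity is called \emph{bounded} if it has a bound that may depend on $n$ but not on $L$.

A \emph{word} is a vector $\tau=(\tau_1,\ldots,\tau_s)$ with entries in the support of $p$. It records how often each of $s$ fibers is used. Write $|\tau|=\sum_\kappa\tau_\kappa$ and $p(\tau)=\prod_\kappa p(\tau_\kappa)$. The next lemma gives the code for one digit. Part (i) says that its delays are close to those of a base-$N$ system.

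\begin{lemma}\label{l:code}
There are positive integers $b_1,\ldots,b_s$, $c_1,\ldots,c_r$, and $D$, with $r=o(n)$ and $D\leq Q^2/2$, and probability distributions $\omega_0,\ldots,\omega_{Q-1}$ on words, with the following properties.

(i) For $0\leq t<n$ and $1\leq i<N$,
\[
(i+\delta)\beta^{4h+t}\leq b_{(N-1)t+i}\leq(i+2\delta)\beta^{4h+t}.
\]

(ii) If $\omega_V(\tau)>0$, then $|\tau|\leq\alpha_0s$, and $b\cdot\tau+c\cdot\xi=V+D-1$ for some $\xi\in\{0,1\}^r$.

(iii) For every word $\tau$, we have $\sum_V\omega_V(\tau)\leq(1+\frac1{2N})(Q-1)p(\tau)$.
\end{lemma}

We divide time into \emph{frames} of $K$ slots, so that slot $t$ lies in frame $\lfloor t/K\rfloor$. A fiber has \emph{length} $f$ if its delay is $Kf$ slots. The following lemma gives a schedule for all words at once.

\begin{lemma}\label{l:schedule}
There is an integer $K_*\geq1$, depending only on $N$, $p$, and $s$, with the following property. Take $s$ fibers of any positive integer lengths, and a set of $K_0$ residues modulo $K$, where $K_*$ divides $K_0$. One can fix $N+1$ paths starting in each slot with one of these residues, such that:

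(i) each path has a word $\tau$, and it passes $\tau_1$ times through the first fiber, then $\tau_2$ times through the second, and so on;

(ii) no two paths enter the same fiber in the same slot, and at most $N+1$ paths end in any slot;

(iii) of the paths starting in any one frame, exactly $(N+1)K_0p(\tau)$ have the word $\tau$.
\end{lemma}

Choose a common multiple $K_0$ of $K_*$ and $Q-1$ such that $K_0p(\tau)\geq2Q$ for all words, and let $K=\Gamma K_0$. Give each residue modulo $K$ a \emph{group} $\gamma\in\{0,\ldots,\Gamma-1\}$ and a \emph{class} $\chi\in\{0,\ldots,Q-2\}$, so that every pair $(\gamma,\chi)$ belongs to $K_0/(Q-1)$ residues. The $\Gamma_0$ groups with the largest numbers are the \emph{reserve} groups, and the others are \emph{ordinary}.

The \emph{color} of a packet is its departure slot $e$ modulo $K$. Its group and class are those of its color. Let $A$ and $E$ be its arrival and departure frames, and let $y=E-A$. A packet is determined by its color and $E$. If two packets satisfy $A\leq v<E$ and $A'\leq v<E'$ for some frame $v$, then \eqref{e:slots} gives
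\begin{equation}\label{e:frames}
|E-E'|\leq N(|A-A'|+1)\quad\text{and}\quad |y-y'|\leq N(|A-A'|+1).
\end{equation}
The second inequality follows from the first because $E-E'$ and $A-A'$ do not have opposite signs. We allow all delays up to $KQ^L$ slots, so that $y\leq Q^L$.

\begin{definition}\textbf{(Relays)}
A \emph{relay} moves a packet from any slot of a frame $v$ to any desired slot of frame $v+2$ in two passes. The first pass ends in a prescribed slot of frame $v+1$. The target slot need not be chosen until then.
\end{definition}

\begin{definition}\textbf{(Levels and tickets)}
For $1\leq j<L$, \emph{level} $j$ has $s$ \emph{main fibers} of lengths $Q^jb_1,\ldots,Q^jb_s$. It also has $N+1$ fibers of each of the lengths $Q^jc_1,\ldots,Q^jc_r$ and $Q^j-2(r+2)$. For each group, each digit $V$, and each word $\tau$, the level has $\lceil NK_0\omega_V(\tau)/(Q-1)\rceil$ \emph{tickets}. Such a ticket is labeled with $V$, $\tau$, and a vector $\xi$ as in Lemma~\ref{l:code}(ii).
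\end{definition}

By Lemma~\ref{l:code}(iii), a group has at most $Q+(N+\frac12)K_0p(\tau)\leq(N+1)K_0p(\tau)$ tickets with the word $\tau$ in a level. Apply Lemma~\ref{l:schedule} to the main fibers of the level and the residues of the group. For every frame, we can then assign in advance to these tickets distinct paths that start in that frame and have the right words. A level has at most $(N+1)K$ tickets in all. We also assign to each of them a \emph{home residue} modulo $K$, using no residue more than $N+1$ times.

The main fibers have a second use, for the leading digits. For $0\leq t<n$ and $1\leq i<N$, write
\[
F(P,i)=Q^jb_{(N-1)t+i},\qquad\text{where } P=jn+4h+t.
\]
We call $P$ the \emph{position} of this fiber. By Lemma~\ref{l:code}(i),
\begin{equation}\label{e:F}
(i+\delta)\beta^P\leq F(P,i)\leq(i+2\delta)\beta^P.
\end{equation}

\begin{definition}\textbf{(Epochs and cuts)}
A packet of group $\gamma$ with $y\geq Q^{J+4}$ has \emph{scale} $\sigma=\lfloor\log_\Lambda y\rfloor$ and \emph{epoch} $\nu=\lfloor(\sigma-\gamma)/\Gamma\rfloor$. Put $W_\nu=\Lambda^{\nu\Gamma}$. The \emph{cut} $\ell$ of the epoch, and of the packet, is the largest multiple of $J$ with $Q^{\ell+2}\leq W_\nu$.
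\end{definition}

The cut is nondecreasing in $\nu$. By \eqref{e:params},
\begin{equation}\label{e:epoch}
Q^{\ell+2}\leq W_\nu\leq y<W_{\nu+2}\leq Q^{\ell+J+3},
\end{equation}
so $J\leq\ell<L$. For an epoch $\nu$ and a position $P\geq\ell n+4h$, let $\mathcal E_P$ be the set of positive integers below $W_{\nu+2}$ that are sums of lengths $F(P',i)$ with distinct positions $P'\geq P$. Put $\epsilon_P=N^{-h}\beta^P$. Let $Z_\nu$ be the set of numbers that are within distance $10N\epsilon_P$ of $\mathcal E_P$ for some such $P$. Conflicts among leading digits will be traced to this set. The next lemma shifts the groups so that few of them meet it at the same time.

\begin{lemma}\label{l:offsets}
For every epoch $\nu$, with cut $\ell$, there are multiples $\theta_{\nu,0},\ldots,\theta_{\nu,\Gamma-1}$ of $Q^\ell$ in $[W_\nu/4,W_\nu/2]$ with the following property. For every multiple $x$ of $Q^\ell$ in $[0,W_{\nu+2})$, fewer than $\Gamma_1$ groups $\gamma$ satisfy $x-\theta_{\nu,\gamma}\in Z_\nu$.
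\end{lemma}

Put $U_\ell=1+Q+\cdots+Q^{\ell-1}$ and $\Delta_\ell=D(U_\ell-1)$. The \emph{reduced delay} of a packet is
\begin{equation}\label{e:z}
z=y-\Delta_\ell-\theta_{\nu,\gamma}-\chi U_\ell.
\end{equation}
We have $0\leq z\leq y$, because
\begin{equation}\label{e:small}
\chi U_\ell<Q^\ell\quad\text{and}\quad\Delta_\ell+Q^\ell\leq2Q^{\ell+1}\leq2y/Q.
\end{equation}

Besides the levels and the relays, the system has the following separate fibers.
\begin{itemize}
\item For each cut $\ell$, there are $2(N+1)$ \emph{binary fibers} of each length $2^iQ^\ell<F(\ell n+4h,1)$, where $i\geq0$.
\item For each cut $\ell$, there is one \emph{reserve fiber} of each length $J^iQ^\ell<Q^{\ell+J+3}$, where $i\geq0$.
\item For each cut $\ell$, there is one fiber of each length $2^iU_\ell$ with $1\leq2^i<Q$.
\item For each epoch $\nu$ and group $\gamma$, there is one fiber of length $\theta_{\nu,\gamma}-2H$.
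\item There are $N$ \emph{short fibers} of each delay from $1$ to $KQ^{J+4}$ slots.
\end{itemize}

\begin{algorithm}\label{a:route}
A packet is routed as follows. Passes of length zero are omitted.

\emph{Step 1.} If $y<Q^{J+4}$, send the packet through a short fiber of delay $e-a$ to the output link. Otherwise, send it through a short fiber of length $z\bmod Q$ and go to Step 2.

\emph{Step 2.} For $j=1,\ldots,\ell-1$, the packet visits level $j$. It receives a ticket of its group with the digit $V=\lfloor z/Q^j\rfloor\bmod Q$. Packets with the same group and digit that enter the level in the same frame receive distinct tickets, in order of departure. The packet then goes through $r+2$ stages, each preceded by a relay. In the first stage it follows the path assigned to its ticket. In stage $i+1$, where $1\leq i\leq r$, it passes through a fiber of length $Q^jc_i$ if $\xi_i=1$ and does nothing otherwise. In the last stage it passes through a fiber of length $Q^j-2(r+2)$. All stages but the first start at the home residue of the ticket.

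\emph{Step 3.} For a reserve group, list the reserve fibers of the cut $\ell$. For an ordinary group, list the binary fibers of the cut and the main fibers $F(P,i)$ with $P\geq\ell n+4h$. Expand $z$ greedily, by subtracting the largest listed length that fits until the remainder is less than $Q^\ell$. The packet passes through the terms of this expansion in increasing order, then through the fiber of length $\theta_{\nu,\gamma}-2H$, and then through the fibers of lengths $2^iU_\ell$ given by the binary digits of $\chi$, in increasing order. We call these passes \emph{hops}. Each hop is preceded by a relay, and a final relay brings the packet to slot $e$. Further relays, each ending in the first slot of a frame, are added at the start of the step so that it has exactly $H$ relays.
\end{algorithm}

By \eqref{e:params} and \eqref{e:F}, the gap between $F(P,i)$ and the next listed length is at most $(1+\delta)\beta^P\leq F(P,1)$. Hence
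\begin{equation}\label{e:remainder}
\text{the remainder just after subtracting $F(P,i)$ is less than $(1+\delta)\beta^P$,}
\end{equation}
and each position is used at most once. A binary length is used at most once, and a reserve length fewer than $J$ times. By \eqref{e:epoch} there are $O(nJ^2)$ hops, which is less than $H$.

A visit to level $j$ takes $Q^j(V+D)$ frames by Lemma~\ref{l:code}(ii). The greedy terms add up to $Q^\ell\lfloor z/Q^\ell\rfloor$. The whole route therefore takes $z+\Delta_\ell+\theta_{\nu,\gamma}+\chi U_\ell=y$ frames, as required. The frames in which a packet enters and leaves each level, and starts each hop, depend only on its own arrival and departure slots.

It remains to choose the slots of the hops. Consider a main fiber of level $j$ and length $f$. A group \emph{blocks} this fiber in frame $v$ if one of its packets enters level $j$ in Step 2 no later than frame $v-2$ and leaves it no earlier than frame $v+f+2$. A slot of frame $v$ is \emph{free} for the fiber unless its residue belongs to a blocking group. No packet in Step 2 enters the fiber in a free slot. For the other fibers used in Step 3, all slots are free. The packets that start a hop on the same fiber (or set of identical binary fibers) in the same frame are given distinct free slots of these fibers, in order of departure.

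The last three lemmas say that all these assignments are possible for every $N$-regular traffic with delays at most $KQ^L$.

\begin{lemma}\label{l:tickets}
At most $NK_0/(Q-1)$ packets with a given group and a given digit enter a given level in a given frame. Hence there are always enough tickets.
\end{lemma}

\begin{lemma}\label{l:hops}
There are always enough free slots for the hops.
\end{lemma}

\begin{lemma}\label{l:relays}
All relays can be carried out without conflicts by $8(N+1)(r+2)L$ fibers plus a bounded number of fibers.
\end{lemma}

\bproof\textbf{(Proof of Theorem~\ref{t:main})}
The upper bounds follow from Lemma~\ref{l:upper}, since $\frac1M\log\binom{M+k}{k}\to g(\alpha)$.

\emph{Correctness.} Short fibers are entered only on arrival, so $N$ copies suffice. By Lemmas~\ref{l:schedule} and \ref{l:tickets}--\ref{l:relays}, no other conflicts occur. The ticket of a packet depends only on packets that enter the level in the same frame, and it is first needed one frame later. The slot of a hop in frame $v$ depends only on packets that have arrived by frame $v-2$, and it is needed in frame $v-1$. So the controller is causal. The system is thus an $N$-to-1 FIFO multiplexer with buffer $KQ^L$. With $N=2$, it is also a linear compressor with maximum delay $KQ^L$.

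For a decompressor, we apply the rules with $N=2$, which make sense at all integer times, to the time-reversed traffic and then reverse all routes. This creates no conflicts, and the choice among identical fibers can be made on the spot. We check causality. In forward time, the packets that determine the ticket of a given packet all leave the level in the same frame as that packet. The packets that determine the slot of a hop of length $f$ in frame $v$ all stay until frame $v+f+2$ at least. In both cases they depart after the middle frame of the relay that follows the level or the hop. In reversed time, they have therefore arrived when the choice is needed.

\emph{Cost.} There are at most $L/J$ cuts, each with $O(h+Jn/\log J+n)$ fibers. There are at most $Ln/\Gamma^2+1$ epochs, each with $\Gamma$ fibers. Adding the levels and the relays, we see that, apart from bounded terms,
\begin{equation}\label{e:cost}
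\text{there are at most $L(s+o(n))$ fibers and at most $L(\alpha_0s+o(n))$ passes per packet.}
\end{equation}
The terms $o(n)$ do not depend on $L$.

\emph{Choice of parameters.} We claim that $g(\frac1{N+1})\geq\frac{\log N}{N-1}$. Since $g(x)\geq x\log({\rm e}/x)$, it suffices to show that $(N-1)(1+\ln(1+1/N))\geq2\ln N$. This holds for $N=2,3$ by direct computation, and for $N\geq4$ because $N-1\geq2\ln N$.

Now let $0<\rho<C_N(\alpha)$. By the claim, there is $\alpha_0<\min\{\alpha,1/(N+1)\}$ with $g(\alpha_0)>\rho$. Truncating a geometric distribution of mean slightly below $\alpha_0$ and rounding its values gives a distribution $p$ as required. Let $0<\varepsilon<\min\{\rho,\alpha-\alpha_0\}$. Fix $n$ so large that the terms $o(n)$ in \eqref{e:cost} are at most $\varepsilon s$ and $\log Q\geq(\rho-\varepsilon)s$. Take $L=\lfloor M/((1+2\varepsilon)s)\rfloor$. For large $M$, the system has at most $M$ fibers and at most $k$ passes per packet, and
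\[
\liminf_{M\to\infty}\frac1M\log(KQ^L)\geq\frac{\rho-\varepsilon}{1+2\varepsilon}.
\]
Letting $\varepsilon\to0$ and then $\rho\to C_N(\alpha)$ completes the proof.
\eproof

\section{Conclusion}\label{s:conclusion}

We have found the optimal exponential growth rate of linear compressors, linear decompressors, and $N$-to-1 FIFO multiplexers with fixed $N$, when the number of recirculations is proportional to the number of fibers. It is the smaller of the rates given by the counting bound and the storage bound.

The overhead of our construction vanishes very slowly, and we claim no improvement over \cite{PartI}, \cite{PartII} for values of $M$ that can be built. It would be useful to know how much of the gain is available for moderate $M$, or with a controller as simple as theirs. For $k=o(M)$, we have determined only the leading term of the logarithm of the size.

\appendices

\section{Proof of Lemma~\ref{l:upper}}

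In each of the three queues, every delay $0,1,\ldots,B$ can occur. Each is a sum of at most $k$ fiber delays, with repetition allowed. Hence $B+1\leq\binom{M+k}{k}$.

For a multiplexer, let $T=\lfloor B/(N-1)\rfloor$, and let $N$ packets arrive at the empty system in each of the slots $1,\ldots,T$. None is lost, and they depart in the slots $1,\ldots,NT$. A packet that has arrived by slot $t$ departs by slot $Nt$. So a fiber of delay $d$ can be entered only in slots $t\geq t_0=\lceil d/(N-1)\rceil$. Put $\varphi(t)=\ln(1+1/t)$, and give a pass that starts in slot $t$ the weight $\varphi(t)-\varphi(t+d)>0$. The total weight on one fiber is at most
\[
\sum_{t\geq t_0}(\varphi(t)-\varphi(t+d))=\sum_{t=t_0}^{t_0+d-1}\varphi(t)=\ln(1+d/t_0)\leq\ln N.
\]
The total weight of one packet is $\varphi(a)-\varphi(e)$. Summing over the packets gives
\[
N\ln(T+1)-\ln(NT+1)\leq M\ln N.
\]
Thus $(T+1)^{N-1}\leq N^{M+1}$, and the bound follows from $B<(N-1)(T+1)$.

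For a compressor or a decompressor, let one packet with delay $x\leq B$ arrive in every slot. Eventually $x$ packets are stored, all in fibers of delay at most $x$. So the delays of these fibers add up to at least $x$. Let $S_i$ be the sum of the $i$ smallest delays. If $S_i<B$, then the choice $x=S_i+1$ shows that there is a further fiber and that $S_{i+1}\leq2S_i+1$. Hence $B\leq2^M-1$.
\eproof

\section{Proof of Lemma~\ref{l:code}}

Let $q$ be the least prime with $q\geq Q$. By the prime number theorem, $q=(1+o(1))Q$. Give the index $\kappa=(N-1)t+i$ the \emph{rank} $t$, and choose $b_\kappa$ uniformly among the integers of the interval in (i). For $(N-1)n<\kappa\leq s$, use the rank $t=n-1$ and the interval with $i=1$. All choices are independent. An interval of rank $t$ contains at least $\delta\beta^{4h+t}-1\geq n^3N^t$ integers.

Call a word \emph{typical} if
\[
|\tau|\leq\alpha_0s,\qquad p(\tau)\leq2^{-\rho s}/n,\qquad \prod_{\kappa>s-m}p(\tau_\kappa)\leq n2^{-\rho m}\quad(0\leq m\leq s).
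\]
Under $p$, a word is typical with probability $1-o(1)$. For the first two conditions this is the law of large numbers. For the third, the partial sums of the variables $\rho+\log p(\tau_\kappa)$ form a random walk with negative drift, whose supremum is almost surely finite. Note that $2^{-\rho s}\leq N^{-n}$. The indices of rank above $t$ form a final segment with at least $s(n-1-t)/n$ elements. So for a typical word, the product of $p(\tau_\kappa)$ over these indices is at most $nN^{-(n-1-t)}$.

For $x\in\mathbf Z_q$, let $\mu(x)$ be the total probability of the typical words with $b\cdot\tau\equiv x\pmod q$. Suppose that two words differ, and that the highest rank at which they differ is $t$. Condition on all the $b_\kappa$ except one of rank $t$ at which they differ. Since $q$ is a large prime, the two sums are congruent for exactly one residue of that $b_\kappa$. This has probability at most $1/q+1/(n^3N^t)$. The two words agree above rank $t$, so summing over all pairs gives
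\[
\mathbb E\sum_x\mu(x)^2\leq\frac{N^{-n}}n+\frac1q+\sum_{t=0}^{n-1}\frac{nN^{-(n-1-t)}}{n^3N^t}=\frac{1+o(1)}q.
\]
Fix $b$ for which the sum is at most this bound. As $\sum_x\mu(x)=1-o(1)$, we have $\sum_x(\mu(x)-1/q)^2=o(1/q)$. Put $\varepsilon=1/(10N)$, and call $x$ \emph{good} if $\mu(x)\geq(1-\varepsilon)/q$. The fraction of residues that are not good is at most some positive $\eta=o(1)$.

Let $r_1=\lceil4(\log q)/(\varepsilon\log(1/\eta))\rceil=o(n)$. Choose $c_1,\ldots,c_{r_1}$ independently and uniformly in $\{1,\ldots,q\}$. For a given $V$, the probability that more than $\varepsilon r_1$ of the residues $V-c_i$ fail to be good is at most $2^{r_1}\eta^{\varepsilon r_1}\leq q^{-2}$. Fix a choice for which this happens for no $V$.

Define $\omega_V$ as follows. Choose $i$ uniformly among the indices for which $V-c_i$ is good. Then choose $\tau$ according to $p$, conditioned on being typical and on $b\cdot\tau\equiv V-c_i$. For given $\tau$ and $i$, at most one digit $V$ satisfies this congruence. Hence
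\[
\sum_V\omega_V(\tau)\leq r_1\cdot\frac1{(1-\varepsilon)r_1}\cdot\frac{q\,p(\tau)}{1-\varepsilon}\leq\Big(1+\frac1{2N}\Big)(Q-1)p(\tau),
\]
which is (iii).

If $\omega_V(\tau)>0$, then $b\cdot\tau+c_i=V+qm$ for some $i$ and some integer $m\geq0$. Since every $b_\kappa$ is at most $N^{4h+1}Q$, we have $m<2^{r_2}$ for a fixed integer $r_2=O(h)$. Append $q,2q,\ldots,2^{r_2-1}q$ to the list of the $c_i$, so that $r=r_1+r_2$. Use these numbers to add $q(2^{r_2}-1-m)$. This gives (ii) with $D=q(2^{r_2}-1)+1\leq Q^2/2$.
\eproof

\section{Proof of Lemma~\ref{l:schedule}}

Number the paths starting in a slot by \emph{tracks} $1,\ldots,N+1$. A \emph{setting} of a fiber is either ``idle'' or a triple $(m,\lambda,\zeta)$, where $m\geq1$, $\lambda$ is a track, and $\zeta$ is a residue modulo $m$. Give each triple the probability $p(m)$. These probabilities add up to $(N+1)\sum_mmp(m)\leq1$, and we give the rest to ``idle.'' Let the settings of the $s$ fibers be independent, and let $K_*$ be a common denominator of the probabilities of the vectors of settings. Assign one such vector to each of the $K_0$ residues, with exactly these frequencies.

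All delays are multiples of $K$, so a path keeps its residue, and paths with different residues never conflict. Fix a residue. Suppose that a path reaches a fiber of length $f$ in frame $v$. If the setting is $(m,\lambda,\zeta)$, the path has track $\lambda$, and $\lfloor v/f\rfloor\equiv\zeta\pmod m$, then it passes $m$ times through the fiber. Otherwise it skips the fiber.

Assume inductively that exactly one path of each track reaches the fiber in each frame. Every frame has exactly one representation $v+if$ with $\lfloor v/f\rfloor\equiv\zeta\pmod m$ and $0\leq i<m$. So the fiber is never entered twice in one slot. The map $v\mapsto v+mf$ permutes the frames with $\lfloor v/f\rfloor\equiv\zeta\pmod m$. So exactly one path of each track moves on in each frame. This completes the induction and proves (ii).

Now fix the starting frame and the track, and choose the residue uniformly. Given the settings of the earlier fibers, the frame in which the path reaches a fiber is determined. For each $m\geq1$, exactly one setting then makes it pass $m$ times, and this setting has probability $p(m)$. The word is thus $\tau$ with probability $p(\tau)$, which is (iii).
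\eproof

\section{Proof of Lemma~\ref{l:offsets}}

Write $Y=W_{\nu+2}$, and let $T$ be the largest integer with $\beta^T<Y$. The set $\mathcal E_P$ is empty unless $P\leq T$. By \eqref{e:epoch}, at most $(J+3)n$ positions $P\geq\ell n+4h$ satisfy this. For them, \eqref{e:params} gives
\[
|\mathcal E_P|\leq N^{T-P+1}\leq2NY/\beta^P.
\]
Since $\epsilon_P\geq Q^\ell$, at most $21N\epsilon_P/Q^\ell$ multiples of $Q^\ell$ lie within distance $10N\epsilon_P$ of a point. So $Z_\nu$ contains at most $42N^2(J+3)nN^{-h}Y/Q^\ell$ multiples of $Q^\ell$.

Choose the $\theta_{\nu,\gamma}$ independently and uniformly among the multiples of $Q^\ell$ in $[W_\nu/4,W_\nu/2]$. There are at least $W_\nu/(5Q^\ell)$ of these. We have $Y/W_\nu=N^{2\Gamma^2}$ and $\Gamma^2=o(h)$. For given $x$ and $\gamma$, it follows that
\[
\Pr(x-\theta_{\nu,\gamma}\in Z_\nu)\leq210N^2(J+3)nN^{2\Gamma^2-h}\leq N^{-h/2}/\Gamma.
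\]
For given $x$, the probability that this happens for at least $\Gamma_1$ groups is at most $N^{-h\Gamma_1/2}\leq N^{-3n(J+3)/2}$. There are at most $Q^{J+3}\leq N^{n(J+3)}$ values of $x$, so some choice works for all of them.
\eproof

\section{Proof of Lemma~\ref{l:tickets}}

Consider the packets that enter level $j$ in frame $v$ with the digit $V$. Each satisfies
\[
v-A=\Delta_j+(z\bmod Q^j).
\]
Their arrival frames thus differ by less than $Q^j$. By \eqref{e:frames}, their departure frames lie in an interval of length $NQ^j$.

The cut $\ell$ of such a packet exceeds $j$, and $\theta_{\nu,\gamma}$ is a multiple of $Q^\ell$. Whatever the epoch, \eqref{e:z} therefore gives
\[
E-v\equiv Q^j(V+D)+\chi U_{j+1}\pmod{Q^{j+1}}.
\]
Since $(Q-1)U_{j+1}=Q^{j+1}-1$, the numbers $\chi U_{j+1}+mQ^{j+1}$, with $0\leq\chi\leq Q-2$ and $m\in\mathbf Z$, are at least $U_{j+1}>Q^j$ apart. Hence $E$ takes at most $N$ values, and each value determines $\chi$. Packets with the same $E$ have distinct colors, and only $K_0/(Q-1)$ colors have a given group and class. This proves the bound. Each group has at least $NK_0/(Q-1)$ tickets with the digit $V$, because $\omega_V$ is a probability distribution.
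\eproof

\section{Proof of Lemma~\ref{l:hops}}

Consider first a fiber of length $\theta_{\nu,\gamma}-2H$ or $2^iU_\ell$. The rest of the route of a packet that starts a hop on it is determined by its color. So at most one packet of each color does so in a given frame, and the $K$ slots suffice.

Now fix a main fiber, a reserve fiber, or a set of identical binary fibers, of length $f$. Fix a frame $v$, and let $\mathcal S$ be the set of packets that start a hop there in frame $v$. We may assume that $\mathcal S$ is not empty. For a main fiber, let $\mathcal S^+$ consist of $\mathcal S$ and the packets that make their groups block the fiber in frame $v$. Otherwise let $\mathcal S^+=\mathcal S$.

For a packet in $\mathcal S$, let $\pi$ be the sum of the terms of its greedy expansion that are at least $f$, and let $u=z-\pi\in[0,f)$. Suppose that this is its $m$th hop of length $f$, and that it has completed $H'\leq H$ relays of Step 3. Then
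\begin{align}
v-A&=\Delta_\ell+u+(m-1)f+2H',\label{e:elapsed}\\
E-v&=\pi-(m-1)f+\theta_{\nu,\gamma}+\chi U_\ell-2H'.\label{e:left}
\end{align}
We have $2(N+1)H+N\leq Q$. For two packets of $\mathcal S$ with the same epoch and the same $m$, \eqref{e:frames}, \eqref{e:elapsed}, and \eqref{e:left} therefore give
\begin{align}
|y-y'|&\leq N|u-u'|+Q,\label{e:yclose}\\
|\pi-\pi'|&\leq N|u-u'|+Q\quad\text{if they also have the same color.}\label{e:piclose}
\end{align}
We will use the following immediate property of greedy expansions.
\begin{itemize}
\item[(G)] If the first few terms of the expansion of $z$ have sum $\pi_0$, and $\pi_0\leq z'\leq z$, then the expansion of $z'$ begins with the same terms.
\end{itemize}

\emph{(a) The scales in $\mathcal S^+$ differ by at most one.}
Every packet of $\mathcal S^+$ has $y\geq f$. For a blocking packet in level $j$, this holds because $f\leq Q^{j+2}$ and $j<\ell$. By \eqref{e:small} and \eqref{e:elapsed}, every packet of $\mathcal S^+$ has $0\leq v-A\leq2y/Q+Jf$. Let $y_-$ and $y_+$ be the least and the largest value of $y$ in $\mathcal S^+$. By \eqref{e:frames},
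\[
y_+-y_-\leq N(2y_+/Q+Jy_-+1).
\]
Thus $y_+\leq4NJy_-<\Lambda y_-$, as claimed. By the definition of epochs, it follows that at most two epochs occur in $\mathcal S^+$, and that at most one group occurs with two epochs.

\emph{(b) At most $N+1$ packets of $\mathcal S$ share a color, an epoch, and a value of $m$.}
For such packets, $\pi$ determines the rest of the route by (G). It thus determines $E$, and so the packet. Two values $\pi'<\pi$ differ by at least $f$. Indeed, suppose that $\pi-f<\pi'$. Applying (G) to $z$ shows that the terms of size at least $f$ in the expansion of $\pi'$ add up to $\pi-f$. Applying (G) to $z'$ shows that they add up to $\pi'$, a contradiction. On the other hand, \eqref{e:piclose} and $f\geq Q$ give $|\pi-\pi'|<(N+1)f$. This proves (b).

For binary fibers, (a) and (b) give $|\mathcal S|\leq2(N+1)K$. For a reserve fiber, they give $|\mathcal S|\leq2(N+1)J\Gamma_0K_0\leq K$. So there are enough slots in both cases.

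It remains to treat a main fiber $f=F(P,i)$ of level $j$. Here $m=1$, and $u<(1+\delta)\beta^P$ by \eqref{e:remainder}. Every packet of $\mathcal S$ has $P\geq\ell n+4h$, so $Q\leq Q^\ell\leq\delta\beta^P$. Call a group \emph{crowded} in an epoch if $\mathcal S$ contains two packets of that group and that epoch with the same color.

\emph{(c) At most $2(\Gamma_1-1)$ groups are crowded in a given epoch $\nu$.}
Take two such packets in a crowded group $\gamma$. As in (b), $\pi\neq\pi'$. We may assume that $z'<z$. There are two cases.

\emph{Case 1: The terms at positions at least $P+h$ have different sums in the two expansions.}
By (G), the sum for $z$ lies in $(z',z]$. It belongs to $\mathcal E_{P+h}$. By \eqref{e:yclose}, the values of $y$ of all packets of $\mathcal S$ in epoch $\nu$ differ by at most $2N\beta^P$. In particular $z-z'\leq2N\beta^P$.

Fix one packet of $\mathcal S$ in this epoch, independently of $\gamma$, and let $x_1$ be its value of $y-\Delta_\ell$ rounded down to a multiple of $Q^\ell$. By \eqref{e:z}, $|x_1-\theta_{\nu,\gamma}-z|\leq2N\beta^P+2Q^\ell$. The distance from $x_1-\theta_{\nu,\gamma}$ to $\mathcal E_{P+h}$ is thus at most $5N\beta^P\leq10N\epsilon_{P+h}$. Hence $x_1-\theta_{\nu,\gamma}\in Z_\nu$.

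\emph{Case 2: These sums are equal.}
For $1\leq t<h$, let $i_t$ and $i'_t$ be the indices used at position $P+t$ in the two expansions, with $0$ for an unused position. By \eqref{e:params} and \eqref{e:F},
\[
|F(P+t,i')-i'N^t\beta^P|\leq5\delta hN^h\beta^P\qquad(1\leq i'<N).
\]
The two strings of indices differ, so $\sum_t(i_t-i'_t)N^t$ is a nonzero multiple of $N$. Therefore
\[
|\pi-\pi'|\geq N\beta^P-10\delta h^2N^h\beta^P\geq N\beta^P-\epsilon_P/2.
\]
By \eqref{e:piclose}, $|u-u'|\geq\beta^P-\epsilon_P/4-\delta\beta^P$. Both $u$ and $u'$ are below $(1+\delta)\beta^P$. So one of the two packets has $u\leq\epsilon_P$, and its reduced delay is within $\epsilon_P$ of $\mathcal E_P$.

By \eqref{e:yclose}, the values of $y$ of all packets of $\mathcal S$ in epoch $\nu$ with $u\leq\epsilon_P$ differ by at most $2N\epsilon_P$. Fix one of them, independently of $\gamma$, and let $x_2$ be its value of $y-\Delta_\ell$ rounded down to a multiple of $Q^\ell$. The distance from $x_2-\theta_{\nu,\gamma}$ to $\mathcal E_P$ is at most $(2N+1)\epsilon_P+2Q^\ell\leq10N\epsilon_P$. Hence $x_2-\theta_{\nu,\gamma}\in Z_\nu$.

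By Lemma~\ref{l:offsets}, each of the two cases occurs for fewer than $\Gamma_1$ groups. This proves (c).

\emph{(d) Counting the slots.}
The packets of $\mathcal S$ have cuts at most $j$, and the blocking packets have cuts greater than $j$. No reserve group occurs in $\mathcal S$. No reserve group blocks the fiber either. To see this, compare a packet of a reserve group in $\mathcal S^+$ with any packet of $\mathcal S$. Its group number is larger by at least one, and by (a) its scale is larger by at most one. So its epoch is not larger, and its cut is at most $j$.

Call an ordinary group \emph{exceptional} if it is crowded in some epoch or occurs in $\mathcal S^+$ with two epochs. By (a) and (c), there are at most $4\Gamma_1$ such groups. Any other ordinary group has at most one cut in $\mathcal S^+$. It therefore either blocks $K_0$ slots and has no packet in $\mathcal S$, or blocks nothing and has at most $K_0$ packets in $\mathcal S$. An exceptional group blocks at most $K_0$ slots, and by (b) it has at most $2(N+1)K_0$ packets in $\mathcal S$. The number of blocked slots plus $|\mathcal S|$ is thus at most
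\[
K_0\big(\Gamma-\Gamma_0+8(N+1)\Gamma_1\big)\leq K
\]
by \eqref{e:params}. So there are at least $|\mathcal S|$ free slots.
\eproof

\section{Proof of Lemma~\ref{l:relays}}

Consider first the relays of Step 2, except the first relay of level 1. We count one relay for each stage of each level, so there are at most $(r+2)L$ of them. By Lemma~\ref{l:schedule}, at most $N+1$ packets start, and at most $N+1$ finish, the first stage of a level in one slot. The holder of a ticket reaches any other stage a fixed number of frames after entering the level, and a ticket is issued at most once per frame. So at most $N+1$ packets start such a stage in one slot. Its $N+1$ fibers therefore suffice, and at most $2(N+1)$ packets finish it in one slot. Consequently, at most $2(N+1)$ packets start, and at most $2(N+1)$ finish, a given relay in one slot.

Divide these relays into batches of at most $K$, and give the relays of a batch distinct residues modulo $K$. The first pass of a relay ends in the slot of the middle frame that has its residue. Both passes then have delays between $1$ and $2K-1$ slots. Give each batch $2(N+1)$ fibers of each such delay for first passes, and as many for second passes.

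A first pass of delay $d$ that starts in slot $t$ belongs to the relay with residue $t+d$. A second pass of delay $d$ that starts in slot $t$ belongs to the relay with residue $t$, and it finishes that relay in slot $t+d$. In both cases at most $2(N+1)$ packets of the batch are involved, so there is no conflict. A batch has fewer than $8(N+1)K$ fibers. This gives at most $8(N+1)((r+2)L+K)$ fibers in all.

For the remaining relays, let the first pass end in the first slot of the middle frame. It suffices to show that a bounded number of packets start one of these relays in any frame $v$. A bounded number of fibers of each delay below $2K$ then serves all of them.

A packet that starts the first relay of level 1 has arrived within the last $Q$ frames, so there are at most $NKQ$ such packets. At most $K$ packets start their final relay. Consider the packets that start any other relay of Step 3. Each still has its last hop to make, so by \eqref{e:epoch} it satisfies
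\[
E-v\geq Q^{\ell-1}\geq y/Q^{J+4}.
\]
Let $A_*$, $E_*$, and $y_*$ belong to one of these packets with the least $y$. If $A<A_*$, then $E\leq E_*$, so $E-v\leq y_*$ and $y\leq Q^{J+4}y_*$. If $A\geq A_*$, then $A-A_*<y_*$, and \eqref{e:frames} gives $y\leq(N+1)y_*$. Thus only a bounded number of epochs occur. The color, the epoch, the integer $\lfloor z/Q^\ell\rfloor<Q^{J+3}$, and the number of the relay within Step 3 together determine $E-v$, and hence the packet. So the number of these packets is bounded.
\eproof

\end{document}
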